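\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Obf}{\mathsf{Obf}}
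\newcommand{\pp}{\mathsf{pp}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\ct}{\mathsf{ct}}

\title{Learnability under Random Classification Noise\\ Does Not Imply Weak Learnability under Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the computational cost of two models of label noise in distribution-free learning. Under random classification noise (RCN), every label is flipped with probability exactly $\eta$. Under Massart noise, the flipping probability depends on the example and is at most $\eta$. For halfspaces, error $\eta+\eps$ is efficiently achievable in both models. We show that for general concept classes, tolerance to RCN does not even imply \emph{weak} learnability under Massart noise.
Assuming the polynomial hardness of LWE and LPN, we construct a class of polynomial-size circuits on $n$ bits that is efficiently learnable to arbitrary accuracy under RCN of every rate below $1/2$. For the same class, no polynomial-time learner achieves error $1/2-1/\poly(n)$ under Massart noise of any rate $\eta\ge n^{-o(1)}$. The hardness persists when all flipping probabilities are within $n^{-o(1)}$ of one another. Under distribution drift of rate $\Delta$, the class can be efficiently tracked with excess error $\poly(n)\cdot\tilde O(\sqrt\Delta)$ in the presence of RCN, while under Massart noise it is unpredictable even when $\Delta=0$.
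\end{abstract}

\section{Introduction}

Much of the theory of noise-tolerant learning assumes that all labels are equally likely to be wrong. Real labels are rarely like this, since some inputs are ambiguous and some annotators are more careful than others. It is therefore important to know whether efficient noise-tolerant learning depends on the uniformity of the noise, or only on its magnitude.

The classical way to pose this question is to compare random classification noise~\cite{AL88} with its semi-random counterpart, Massart noise~\cite{Slo88,MN06}.

\begin{definition}[Learning with Label Noise]\label{def noise}
Let $\C_n$ be a class of functions $\{0,1\}^n\to\{0,1\}$. An instance consists of a target $f\in\C_n$, an arbitrary marginal distribution $D_x$, and a noise function $\eta(x)$, all unknown to the learner. An example $(x,y)$ is generated by drawing $x\sim D_x$ and flipping $f(x)$ with probability $\eta(x)$. The instance has \emph{$\eta$-Massart noise} if $\eta(x)\le\eta<1/2$ for all $x$. It has \emph{$\eta$-RCN} if, in addition, $\eta(x)$ is a constant function. The learner is given $\eta$ and independent examples, and outputs a circuit $h$. We write $\err(h):=\Pr[h(x)\ne y]$ and $\opt:=\err(f)$.
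\end{definition}

Under RCN, the effect of the noise on any average can be subtracted off. As a result, every statistical query (SQ) algorithm tolerates RCN~\cite{Kea98}. A Massart adversary differs only in that it may flip some labels \emph{less} often, but this is enough to invalidate the subtraction. For three decades it was open whether even disjunctions can be weakly learned under a small constant rate of Massart noise~\cite{Slo88,Blu03}.

That question was answered by~\cite{DGT19}, who learned halfspaces to error $\eta+\eps$ in polynomial time. This is the optimal error when every label is flipped with probability $\eta$, so with respect to this benchmark the adversary gains nothing by removing noise. Later work found the same pattern elsewhere. Weak Massart learners can be boosted to error close to $\eta$~\cite{DIKLST21}. For margin halfspaces, the sample bounds of efficient RCN learners can be matched under Massart noise~\cite{CKST24,DZ24}. Most recently, Ma, Cao, Diakonikolas, and Diakonikolas~\cite{MCDD26} gave an efficient learner for \emph{drifting} $\gamma$-margin halfspaces with Massart noise. Its error is $\eta+\tilde O(\Delta^{1/3}/\gamma)$, where $\Delta$ is the drift rate, and they gave evidence that the exponent $1/3$ is already necessary under RCN.

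These results raise a general question. \emph{If a class is efficiently learnable under RCN, must it be efficiently learnable to error $\eta+\eps$ under Massart noise? Must it at least be learnable to error $49\%$ when $\eta=1\%$?}

\subsection{Our Results}

We answer both questions in the negative. We use two standard assumptions, each against polynomial-size circuits: learning with errors (LWE) with a subexponential modulus-to-noise ratio, and learning parity with noise (LPN) in dimension $d$ with noise rate $d^{-1/3}$. They are stated in Appendix~\ref{app tools}.

\begin{theorem}[Main Result]\label{th main}
Assume LWE and LPN. There is a class $\C=(\C_n)$ of polynomial-size circuits with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is an algorithm that, for every $\eta<1/2$, every $\eps\in(0,1)$, and every instance with $\eta$-RCN, draws $\poly(n,\frac1{1-2\eta})\cdot\frac1\eps\log\frac2\eps$ examples, runs in time $\poly(n,\frac1\eps,\frac1{1-2\eta})$, and with probability at least $19/20$ outputs $h$ with $\Pr_{x\sim D_x}[h(x)\ne f(x)]\le\eps$.
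\item Let $0<\xi\le\eta<1/2$ be functions of $n$ with $\xi\ge n^{-o(1)}$. For every polynomial-time learner, every constant $c>0$, and all sufficiently large $n$, there is an instance with $\eta(x)\in[\eta-\xi,\eta]$ for all $x$ on which the learner's output satisfies
\[
\Pr\big[\err(h)\le 1/2-n^{-c}\big]\le n^{-c}.
\]
\end{enumerate}
\end{theorem}

For example, $\C$ can be learned to arbitrary accuracy when every label is flipped with probability $0.49$. If instead every label is flipped with probability at most $0.001$, efficient learners have essentially no advantage over a coin toss. Part (ii) also applies when all flipping probabilities lie in $[0.099,0.1]$. It places no restriction on the form of the learner or of its hypothesis.

To our knowledge, the separations between the two models in the literature concern the task of achieving error \emph{below} $\eta$ (see Section~\ref{ssec related}). Theorem~\ref{th main} rules out every nontrivial error guarantee, at a noise rate that may tend to zero.

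The theorem also bears on the question of~\cite{MCDD26} about efficient learning with drift beyond halfspaces. In that model the example at time $t$ comes from a distribution $D^{(t)}$ over labeled examples, and consecutive distributions are within total variation distance $\Delta$. The hypothesis at time $T$ is evaluated on $D^{(T)}$, whose optimal error is $\opt_T$.

\begin{corollary}[Separation under Drift]\label{cor drift}
Assume LWE and LPN, and let $\C$ be the class of Theorem~\ref{th main}. If every $D^{(t)}$ has $(1/3)$-RCN, an algorithm running in time $\poly(n,1/\Delta)$ achieves error $\opt_T+\poly(n)\cdot\tilde O(\sqrt\Delta)$ with probability at least $9/10$, at any time $T>\Delta^{-1/2}$. Under $\eta$-Massart noise with $\eta\ge n^{-o(1)}$, no polynomial-time algorithm guarantees error $1/2-1/\poly(n)$ after $\poly(n)$ rounds, even if $\Delta=0$.
\end{corollary}

We note two limitations. The class $\C$ is a cryptographic construction, so the theorem excludes a general reduction between the two models but gives no new lower bound for halfspaces. Also, our RCN learner uses Gaussian elimination and is not an SQ algorithm.

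\subsection{Related Work}\label{ssec related}

\paragraph{Hardness of Learning with Massart Noise}
The closest earlier results are lower bounds for halfspaces. Chen, Koehler, Moitra, and Yau~\cite{CKMY20} showed that efficient SQ algorithms cannot reach error $\opt+\eps$. Subsequent SQ and LWE-based lower bounds~\cite{DK22,NT22,DKMR22} show that error much below $\eta$ is hard to achieve even when $\opt$ is tiny. Since halfspaces can be learned to error $\eta+\eps$, these results cannot exclude weak learning at any fixed $\eta<1/2$. On the positive side, \cite{CKMY20} showed that distribution-independent \emph{correlational} SQ learners yield Massart learners.

\paragraph{Relations between Noise Models}
Blum, Kalai, and Wasserman~\cite{BKW03} showed that RCN-learnability does not imply SQ-learnability. Blanc, Huang, Malkin, and Servedio~\cite{BHMS25} studied the analogue of our question for malicious and nasty noise. That a seemingly helpful adversary can make a problem harder is familiar from semi-random graph models; see, e.g.,~\cite{MPW16}.

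\paragraph{Cryptographic and Algebraic Techniques}
Our construction uses several known ideas. We release a secret to anyone who can compute a hidden value under homomorphic encryption. This device goes back to Barak et al.~\cite{BGI01}, and we use its form based on lockable obfuscation~\cite{GKW17,WZ17}; see also~\cite{BKP19}. Certifying examples so that malformed ones become harmless is an idea of Angluin and Kharitonov~\cite{AK95}, which Bun and Zhandry~\cite{BZ16} implemented with zero-knowledge proofs. Our LPN reduction combines the key-dependent shift of Applebaum, Cash, Peikert, and Sahai~\cite{ACPS09} with a randomized equality test in the style of~\cite{IK00}. One of our decoders uses linearization, following Arora and Ge~\cite{AG11}. The main new ingredient is the problem of Section~\ref{sec gadget}, in which RCN reveals a secret under \emph{every} sufficiently spread marginal, while Massart noise can hide it.

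\subsection{Notation}\label{ssec notation}

Logarithms are in base two. An \emph{atom} of a distribution is the probability of a single point. The construction has a size parameter $N$, which is a power of four, and an integer parameter $a\ge1$. We set
\[
K=140(a+2),\qquad k=400K^2+1,\qquad B=(a+1)\log N,
\]
and let $\lambda=2d$ be the largest even integer with $(\lambda+1)^k\le N$. We fix (negative) powers of two
\[
\rho_0\in[d^{-1/3},2d^{-1/3}),\qquad \rho_1\in\Big(\frac1{4B},\frac1{2B}\Big],\qquad \eta_0\in\Big[\sqrt{2\rho_0/\rho_1},\,2\sqrt{2\rho_0/\rho_1}\Big).
\]
For fixed $a$, the quantity $N$ is polynomial in $d$, and $\eta_0=N^{-\Omega(1)}$.

We always assume $N\ge N_0(a)$, where $N_0(a)$ is large enough for the finitely many numerical inequalities used below, such as $\rho_0\le\rho_1$ and $N^a\le 2^N$. In bounds on the running time of our algorithms, $\poly(N)$ denotes a polynomial that does \emph{not} depend on $a$. In hardness statements, $a$ is a fixed constant and the adversary may have any polynomial size.

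\section{A Secret That RCN Reveals and Massart Noise Hides}\label{sec gadget}

In this section we separate the two noise models for the task of recovering a secret $\sigma\in\F_2^\lambda$. Prediction will be easy here, because almost all labels are $0$. Section~\ref{sec learner} converts the hardness of recovery into hardness of prediction.

We start with a standard list-decodable linear code. The proof is recalled in Appendix~\ref{app code}.

\begin{fact}[List Decoding]\label{fact code}
There are vectors $G_1,\dots,G_N\in\F_2^\lambda$, computable in time $\poly(N)$, with the following property. Given $w:[N]\to[0,1]$, one can compute in time $\poly(N)$ a list containing every $\sigma$ such that
$\big|\E_{j\in[N]}w(j)(-1)^{G_j\cdot\sigma}\big|\ge N^{-1/10}$.
\end{fact}

For $u\in[N]^k$, let $b(u)=(G_{u_1}\cdot\sigma,\dots,G_{u_k}\cdot\sigma)\in\F_2^k$ be the bits of the codeword of $\sigma$ at the positions $u$. Let $V\subset\F_2^k$ be the set of strings with a majority of ones.

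\begin{definition}[Tokens and Flags]\label{def token}
A \emph{token} is a tuple $\tau=(u,(A_z,c_z)_{z\in V})$ with $u\in[N]^k$, $A_z\in\F_2^{B\times\lambda}$, and $c_z\in\F_2^B$. Writing $b=b(u)$, its \emph{flag} is
\[
g_\sigma(\tau):=\Ind\{b\in V\text{ and }c_b\ne A_b\sigma\}.
\]
The sampler $\Gen(\sigma)$ draws a bit $\omega\sim\Ber(\eta_0)$ and a vector $e\sim\Ber(\rho_\omega)^B$. It draws $u$, all $A_z$, and all $c_z$ with $z\ne b$ uniformly and independently. If $b\in V$, it sets $c_b=A_b\sigma+e$. It outputs $\tau$. The sampler uses at most $N$ random bits, and we write $\Gen(\sigma;r)$ for its output on coins $r\in\{0,1\}^N$.
\end{definition}

Thus, when $b\in V$, the token contains one system of equations that is meant to hold at $\sigma$, and the flag records whether that system has an error.

\paragraph{Hiding the Secret}
Let $p_\sigma(\tau):=\Pr[\omega=1\mid\tau]$, which is efficiently computable from $\sigma$ and $\tau$. Our Massart adversary labels $\tau$ with a fresh bit drawn from $\Ber(p_\sigma(\tau))$. The resulting pair has the same law as $(\tau,\omega)$. In particular, the label is independent of $u$, although flags occur only when $b(u)\in V$. The adversary achieves this by flipping unflagged tokens slightly less often when $b(u)\in V$.

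\begin{lemma}[Massart Condition]\label{lm massart}
For every $\sigma$ and $\tau$, we have $|p_\sigma(\tau)-g_\sigma(\tau)|\le\eta_0$.
\end{lemma}

\begin{lemma}[Hiding]\label{lm hiding}
Assume LPN and fix $a$. Let $\sigma$ be uniform, and let $\sigma_L$ denote its first $d$ bits. For polynomially many independent runs $(\tau_i,\omega_i)$ of $\Gen(\sigma)$, the tuple $(\sigma_L,(\tau_i,\omega_i)_i)$ is computationally indistinguishable from $(\sigma_L,(\tau'_i,\omega_i)_i)$, where the $\tau'_i$ are uniform tokens independent of everything else.
\end{lemma}

The proofs are in Appendices~\ref{app massart} and~\ref{app hiding}.

\paragraph{Recovering the Secret}
A distribution-free learner must handle marginals chosen with full knowledge of $\sigma$. We limit the power of that choice by allowing only $N^a$ tokens. A \emph{table} is a sequence $(\tau_t)_{t\in[N^a]}$ of tokens. We need it to have two properties, both saying that no rare event with a short description contains many entries of the table.

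A \emph{heavy system} assigns a set $H_{i,J,v}\subseteq[N]$ of size at most $N^{19/20}$ to every $i\in[k]$, every $J\subseteq[k]\setminus\{i\}$ with $|J|\le3$, and every $v\in[N]^J$. Coordinate $i$ of $u$ is \emph{exceptional} if $u_i\in H_{i,J,u_J}$ for some $J$.

Let $R\le(\lambda+1)^k\le N$ be the number of multilinear monomials of degree at most $k$ in $\lambda$ variables, and let $\widehat\sigma\in\F_2^R$ list their values at $\sigma$. Let $\phi_z(u)\in\F_2^R$ be the coefficient vector of the multilinear reduction of the polynomial $s\mapsto\prod_{i=1}^k(G_{u_i}\cdot s+z_i+1)$. This vector can be computed without knowing $\sigma$, and
\begin{equation}\label{eq lift}
\phi_z(u)\cdot\widehat\sigma=\Ind\{b(u)=z\}.
\end{equation}

\begin{definition}[Regular Table]\label{def regular}
A table is \emph{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item For every heavy system, fewer than $N^5$ entries have $K$ or more exceptional coordinates.
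\item For every $z\in V$ and $Y\in\F_2^{\lambda\times R}$, fewer than $N^5$ entries satisfy both $Y\phi_z(u)\ne0$ and $A_zY\phi_z(u)=0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm regular}
Fix $\sigma$. If the strings $(r_t)_{t\in[N^a]}$ are uniform and $N^5$-wise independent, then the table $\tau_t=\Gen(\sigma;r_t)$ is regular with probability at least $1-2^{-N}$.
\end{lemma}

We have two decoders for regular tables. Neither is given the table itself. The first applies when the hidden majority is very unbalanced, and the second applies when there are no flags.

\begin{lemma}[Statistical Decoder]\label{lm stat}
There is a $\poly(N)$-time algorithm \textsc{Stat} with the following guarantee. Let $\nu$ be a distribution on the indices of a regular table, with atoms at most $N^{-6}$, such that $\Pr_\nu[b(u)\in V]\notin[\frac1{25},\frac{24}{25}]$. Suppose that for every $I\subseteq[k]$ with $1\le|I|\le4$, the algorithm receives a distribution within $\ell_1$-distance $1/N$ of the law of $u_I$ under $\nu$. Then it outputs a list containing $\sigma$.
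\end{lemma}

\begin{lemma}[Linear Decoder]\label{lm lin}
There is a $\poly(N)$-time algorithm \textsc{Lin} with the following guarantee. Suppose it receives the tokens at $N^9$ distinct indices of a regular table, none of which is flagged and at least $N^8$ of which have $b(u)\in V$. Then it outputs a list containing $\sigma$.
\end{lemma}

The proofs of Lemmas~\ref{lm regular}--\ref{lm lin} are in Appendices~\ref{app regular}--\ref{app lin}. The idea of Lemma~\ref{lm stat} is that if list decoding fails, then the first, second, and fourth moments of $\sum_i(-1)^{b_i}$ are close to those of a sum of independent signs. This forces the majority to take both values with constant probability.

Algorithm~\ref{alg recover} combines the decoders. Line~\ref{line subtract} is the only step that relies on the noise being uniform.

\begin{algorithm}[h]
\caption{\textsc{Recover} (Finding the Secret under RCN)}\label{alg recover}
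\begin{algorithmic}[1]
\State \textbf{Input:} labeled tokens $(\tau^{(j)},y^{(j)})_{j\le m}$ and a guess $\hat\eta$ for the noise rate
\State For $1\le|I|\le4$ and $v\in[N]^I$, compute the frequency $\hat p_I(v)$ of $\{u_I=v\}$ and the frequency $\hat q_I(v)$ of $\{u_I=v,\ y=1\}$
\State Let $\hat r_I=\max\{\hat q_I-\hat\eta\,\hat p_I,\,0\}$, normalized to sum to one (uniform if it is zero)\label{line subtract}
\State Return the union of $\textsc{Stat}((\hat p_I)_I)$, $\textsc{Stat}((\hat r_I)_I)$, and $\textsc{Lin}(\tau^{(1)},\dots,\tau^{(N^9)})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery under RCN]\label{th recover}
Let $\nu$ be any distribution on the indices of a regular table with atoms at most $N^{-19}$. Suppose tokens are drawn from $\nu$ and labeled by $g_\sigma$ with RCN of rate $\eta^*$, where $1-2\eta^*\ge\beta>0$. If $m=\lceil N^{32}/\beta^2\rceil$ and $|\hat\eta-\eta^*|\le\delta:=\beta N^{-15}/10$, then the output of \textsc{Recover} contains $\sigma$ with probability at least $0.99$.
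\end{theorem}

\begin{proof}
By Hoeffding's inequality and a union bound, all the frequencies $\hat p_I(v)$ and $\hat q_I(v)$ are within $\delta$ of their expectations $p_I(v)$ and $q_I(v)$, except with probability $e^{-\Omega(N^2)}$. There are three cases.

\emph{Case 1: $\Pr_\nu[b(u)\in V]<1/25$.} We have $\|\hat p_I-p_I\|_1\le\delta N^4\le1/N$, so the first call to \textsc{Stat} succeeds.

\emph{Case 2: $\Pr_\nu[g_\sigma=1]\ge N^{-10}$.} Let $\nu'$ be $\nu$ conditioned on $g_\sigma=1$. Its atoms are at most $N^{-9}$, and $\Pr_{\nu'}[b(u)\in V]=1$. Since the noise is uniform,
\[
q_I(v)-\eta^*p_I(v)=(1-2\eta^*)\Pr_\nu[u_I=v,\ g_\sigma=1].
\]
As a vector indexed by $v$, this is proportional to the law of $u_I$ under $\nu'$, and its $\ell_1$-norm is at least $\beta N^{-10}$. Before normalization, $\hat r_I$ is within $\ell_1$-distance $3\delta N^4=0.3\beta N^{-11}$ of it. After normalization, the error is at most $0.6/N$. Lemma~\ref{lm stat}, applied to $\nu'$, shows that the second call to \textsc{Stat} succeeds.

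\emph{Case 3: neither of the above.} Among the first $N^9$ examples, a flagged token occurs with probability at most $1/N$, and a repeated index occurs with probability at most $N^{18}N^{-19}=1/N$. By a Chernoff bound, at least $N^9/50\ge N^8$ of them have $b(u)\in V$, except with probability $e^{-\Omega(N^9)}$. Hence \textsc{Lin} succeeds.
\end{proof}

\section{Efficient Learning with Random Classification Noise}\label{sec learner}

In this section we define the class $\C$ and prove Theorem~\ref{th main}(i).

The label of entry $t$ of the table will be its flag XORed with a pseudorandom mask. Every example carries an encryption of the key of the mask, so a learner can remove the mask and run \textsc{Recover} under homomorphic encryption. Every example also carries a program that exchanges an encryption of $\sigma_L$ for the key itself. Without the key, even a marginal with no flags has pseudorandom labels. This is why Theorem~\ref{th recover} must cover every spread marginal.

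We use a pseudorandom function $F$, a leveled homomorphic encryption scheme, a lockable obfuscator $\Obf$, and a statistically sound non-interactive zero-knowledge (NIZK) proof system. All of them follow from LWE, and their properties are listed in Fact~\ref{fact crypto}. The security parameter is $N$, except for $\Obf$, where it is $d$. Let $M_\kappa(t)$ be the first bit of $F_\kappa(t)$.

Consider the following map, for fixed data $(t^{(j)},\tau^{(j)},y^{(j)})_{j\le m}$ and a fixed $O(N)$-bit number $\hat\eta$:
\begin{equation}\label{eq circuit}
\kappa\ \longmapsto\ \textsc{Recover}\Big(\big(\tau^{(j)},\,y^{(j)}\oplus M_\kappa(t^{(j)})\big)_{j\le m},\ \hat\eta\Big).
\end{equation}
The masks can be computed in parallel, and the counts can be computed in depth $O(\log^2m)$. If $m\le2^{3N}$, the remaining work takes time $\poly(N)$. In this range, \eqref{eq circuit} therefore has an efficiently constructible circuit of size $\poly(N,m)$ and depth at most $N^{c_1}$, for an absolute constant $c_1$. We pad its output list to a fixed length. All encryption keys below support depth $N^{c_1}$.

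\begin{definition}[The Concept Class]\label{def class}
Given $N$ and $a$, a \emph{key} is sampled as follows.
\begin{enumerate}[leftmargin=*]
\item Draw uniform $\sigma\in\F_2^\lambda$ and $\kappa,\kappa'\in\{0,1\}^N$, and a uniform polynomial $P$ over $\F_{2^N}$ of degree less than $N^5$. Viewing $t\in[N^a]$ as an $N$-bit string, define the table
$\tau_t=\Gen(\sigma;F_{\kappa'}(t)\oplus P(t))$.
\item Draw independent encryption key pairs $(pk,sk)$ and $(pk',sk')$. Let $\ct=\Enc_{pk}(\kappa)$ and $\com=\Enc_{pk'}(\sigma,\kappa',P)$.
\item Let $O=\Obf(\Dec_{sk},\sigma_L,\kappa)$. This program outputs $\kappa$ on every ciphertext that decrypts to $\sigma_L$.
\item Draw a NIZK reference string $\crs$, and set $\pp=(N,a,pk,pk',\ct,\com,O,\crs)$.
\end{enumerate}
An input $x=(\pp',t,\tau,\pi)$ is \emph{live} if $\pp'=\pp$, $t\in[N^a]$, and $\pi$ is an accepting proof of the NP statement
\[
\text{``$\com$ is an encryption under $pk'$ of some $(\sigma,\kappa',P)$ with $\tau=\Gen(\sigma;F_{\kappa'}(t)\oplus P(t))$.''}
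\]
The associated concept is
\[
f_{\pp,\kappa,\sigma}(x)=\begin{cases}M_\kappa(t)\oplus g_\sigma(\tau)&\text{if $x$ is live,}\\0&\text{otherwise.}\end{cases}
\]
The key is \emph{good} if the table is regular, $O$ is correct, and no false statement of the above form has an accepting proof under $\crs$.

Let $c_0$ be an absolute constant such that inputs have length at most $N^{c_0}$. Given $n$, let $N$ be the largest power of four with $N^{c_0}\le n$, and pad inputs to $n$ bits. The class $\C_n$ consists of the zero function and the concepts of all good keys, over all $a$ with $N\ge N_0(a)$.
\end{definition}

Every concept has a circuit of size $\poly(n)$. The values $P(t)$ are $N^5$-wise independent, so by Lemma~\ref{lm regular} and Fact~\ref{fact crypto}, a random key is good with all but negligible probability. Decryption is perfectly correct, so $\com$ determines its plaintext. Hence, for a good key, every live input satisfies $\tau=\tau_t$, and its label depends only on its index $t$. Liveness can be checked from $\pp$ alone.

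Algorithm~\ref{alg learn} memorizes the labels of frequent indices and uses the other indices to recover the secret. It does not know $\pp$, so it tries every value that it sees. The work for each value is cut off at a fixed polynomial time bound, which makes malformed values harmless.

\begin{algorithm}[h]
\caption{\textsc{LearnRCN} (Learning $\C$ with Random Classification Noise)}\label{alg learn}
\begin{algorithmic}[1]
\State \textbf{Input:} noise bound $\eta<1/2$ and accuracy $\eps$
\State Let $\beta=1-2\eta$, $\theta=\eps\beta N^{-19}/2$, $m=\lceil N^{32}/\beta^2\rceil$, and $\mathcal H=\{\text{the zero function}\}$
\State Draw a sample $S_1$ of size $\Theta(\theta^{-1}\beta^{-2}\log(1/\theta))$ and a sample $S_2$ of size $\Theta(m/\eps)$
\For{each value $\pp'$ that occurs in $S_1$, with liveness defined relative to $\pp'$}
\State Let $Q$ be the set of indices whose live examples form at least a $\theta/2$ fraction of $S_1$
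\State Add to $\mathcal H$ the hypothesis that predicts the majority label of index $t$ in $S_1$ on live inputs with $t\in Q$, and predicts $0$ elsewhere\label{line memo}
\If{$m\le2^{3N}$ and $S_2$ has at least $m$ live examples with $t\notin Q$}
\For{each $\hat\eta$ in a dyadic grid on $[0,1/2]$ of spacing between $\beta N^{-15}/20$ and $\beta N^{-15}/10$}
\State Form the circuit \eqref{eq circuit} from the first $m$ such examples, and evaluate it on $\ct$
\State For each entry of the encrypted list, run $O$ on the encryption of its first $d$ bits
\For{each string $\hat\kappa$ returned by $O$, and each $\hat\sigma$ output by \eqref{eq circuit} on input $\hat\kappa$}
\State Add $f_{\pp',\hat\kappa,\hat\sigma}$ to $\mathcal H$
\EndFor
\EndFor
\EndIf
\EndFor
\State Return the member of $\mathcal H$ with the fewest mistakes on $\Theta(\eps^{-1}\beta^{-2}\log(2|\mathcal H|))$ fresh examples
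\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th main}(i)]
The bounds on time and sample size follow from the description of the algorithm, and their exponents do not depend on $a$. Write $\ell(h)=\Pr_{x\sim D_x}[h(x)\ne f(x)]$. We first show that, with probability at least $0.96$, some $h^*\in\mathcal H$ has $\ell(h^*)\le\eps/2$.

If the target is zero, or if live inputs have mass at most $\eps/2$, the zero function suffices. Otherwise, the true $\pp$ occurs in $S_1$ with probability at least $0.99$. Consider that iteration. At most $1/\theta$ indices have live mass at least $\theta$. Also $|Q|\le2/\theta$, and each index in $Q$ receives $\Omega(\beta^{-2}\log(1/\theta))$ independently flipped labels. By Chernoff bounds, with probability at least $0.99$, the set $Q$ contains every index of live mass at least $\theta$ and all the majority votes are correct.

If live inputs with $t\notin Q$ have mass at most $\eps/2$, the hypothesis of Line~\ref{line memo} suffices. Otherwise, let $\nu$ be the distribution of $t$ conditioned on this event. Its atoms are at most $2\theta/\eps=\beta N^{-19}$. Its support has size at most $2^N$, so $\beta\ge 2^{-N}$ and $m\le2^{3N}$. With probability at least $0.99$, the sample $S_2$ contains $m$ such examples. After XORing their labels with $M_\kappa(t)$, they are independent draws from $\nu$ labeled by $g_\sigma$ with RCN.

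Apply Theorem~\ref{th recover} to the grid point closest to the true noise rate. With probability at least $0.99$, the value of \eqref{eq circuit} at $\kappa$ contains $\sigma$. Homomorphic evaluation then produces an encryption of $\sigma_L$, on which $O$ returns $\kappa$. Thus $f$ itself is added to $\mathcal H$.

It remains to analyze the last line. Let $h\in\mathcal H$ have $\ell(h)>\eps$. The variable $\Ind\{h(x)\ne y\}-\Ind\{h^*(x)\ne y\}$ has mean at least $\beta(\ell(h)-\ell(h^*))\ge\beta\ell(h)/2$ and second moment at most $2\ell(h)$. By Bernstein's inequality, the sum of $m'$ independent copies is nonpositive with probability $e^{-\Omega(m'\beta^2\eps)}$. By a union bound, no such $h$ is selected, except with probability $0.01$.
\end{proof}

\section{Hardness of Weak Learning with Massart Noise}\label{sec hard}

In this section we prove Theorem~\ref{th main}(ii) and Corollary~\ref{cor drift}.

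\begin{definition}[Hard Instance]\label{def hard}
Given a key, generate an example as follows. Draw $t\in[N^a]$ uniformly, let $\pi$ be an honestly generated proof for $(t,\tau_t)$, and let $x=(\pp,t,\tau_t,\pi)$. Draw $y'\sim\Ber(p_\sigma(\tau_t))$ with fresh randomness, and output $x$ with the label $y=M_\kappa(t)\oplus y'$.
\end{definition}

Every such $x$ is live. By Lemma~\ref{lm massart}, $\Pr[y\ne f(x)\mid x]=|p_\sigma(\tau_t)-g_\sigma(\tau_t)|\le\eta_0$. So for a good key, this is an instance of learning $\C_n$ with $\eta_0$-Massart noise.

\begin{lemma}[Pseudorandom Labels]\label{lm pseudo}
Assume LWE and LPN. Fix $a$, and let $m\le N^a$. Consider $m$ examples from Definition~\ref{def hard} under a single random key. There is a distribution on $m$ labeled examples, whose labels are independent uniform bits that are independent of the inputs, such that every polynomial-size circuit distinguishes the two with advantage at most $m^2/N^a+N^{-\omega(1)}$.
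\end{lemma}

\begin{proof}
We change the experiment in eight steps. The first has statistical distance at most $m^2/N^a$. Each later step is computationally undetectable, because the rest of the experiment can be simulated efficiently from the challenge of the primitive involved. (Biased coins are sampled to exponential accuracy.)
\begin{enumerate}[leftmargin=*]
\item Draw the indices $t_1,\dots,t_m$ without replacement.
\item Replace $\crs$ and all the proofs by simulated ones. The statements are true and do not depend on $\crs$, so zero knowledge applies.
\item Replace $\com$ by an encryption of zeros. Neither $sk'$ nor the coins of $\com$ are used anywhere else now.
\item Replace $F_{\kappa'}$ by a random function. This is possible because $\kappa'$ is now used only to evaluate $F_{\kappa'}$. Since the indices are distinct, the pairs $(\tau_{t_i},y'_i)$ are now distributed as independent runs $(\tau,\omega)$ of $\Gen(\sigma)$.
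\item Replace the tokens by uniform ones, keeping $y'_i\sim\Ber(\eta_0)$. Apart from these pairs, the experiment uses $\sigma$ only through the lock $\sigma_L$ of $O$, so Lemma~\ref{lm hiding} applies.
\item Replace $O$ by a simulated program. Its lock $\sigma_L$ is now uniform and independent of $sk$, of $\kappa$, and of every other part of the experiment.
\item Replace $\ct$ by an encryption of zeros. The key $sk$ is no longer used.
\item Replace $F_\kappa$ by a random function. The key $\kappa$ is now used only to compute the masks.
\end{enumerate}
In the last experiment, the masks are independent uniform bits that appear only in the labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th main}(ii)]
Increasing $c$ only strengthens the claim, so assume that $c$ is an integer and that the learner runs in time $n^c$. Fix $a$ such that $N^a\ge n^{8c}$ for all large $n$. For this $a$ and large $n$, we have $N\ge N_0(a)$ and $\eta_0=n^{-\Omega(1)}\le\xi$.

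Take the instance of Definition~\ref{def hard}, and flip each label once more with probability $\eta-\xi$. The resulting flipping probabilities lie in $[\eta-\xi,\eta-\xi+\eta_0]\subseteq[\eta-\xi,\eta]$. Outside the support of the marginal, set $\eta(x)=\eta$. Lemma~\ref{lm pseudo} still holds, because a distinguisher can perform the extra flips itself and they preserve uniform labels.

Consider the following test. It runs the learner on $n^c$ examples, and accepts if the hypothesis has empirical error at most $1/2-n^{-c}/2$ on $n^{3c}$ further examples. With uniform independent labels, it accepts with probability at most $e^{-n^c/2}$, by Hoeffding's inequality. By Lemma~\ref{lm pseudo} with $m\le2n^{3c}$, it therefore accepts real examples under a random key with probability at most $5n^{-2c}$, for all large $n$.

Suppose that for every good key, the learner achieved error at most $1/2-n^{-c}$ with probability greater than $n^{-c}$. Since a random key is good with probability $1-o(1)$, the test would accept with probability at least $n^{-c}/2$. For large $n$ this is a contradiction, so some good key gives the required instance.
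\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor drift}]
Let $W=\lfloor(20\Delta)^{-1/2}\rfloor$. The $W$ examples preceding time $T$ are within total variation distance $\sum_{j=1}^Wj\Delta\le1/20$ of $W$ independent examples from $D^{(T)}$. Run Algorithm~\ref{alg learn} on them with $\eta=1/3$. By Theorem~\ref{th main}(i), this many examples suffice for $\eps=\poly(n)\cdot\tilde O(\sqrt\Delta)$, and the claim is trivial if this exceeds $1$. The excess error of a hypothesis is at most its probability of disagreeing with the target, which proves the first statement. The second is Theorem~\ref{th main}(ii) with $\xi=\eta$.
\end{proof}

\section{Conclusion}

Under standard assumptions, efficient learnability can depend entirely on the label noise being uniform. An adversary that only removes noise, and removes a vanishing amount of it, can make a learnable class unpredictable. The agreement between the two noise models for halfspaces, with or without drift, therefore does not extend to all concept classes.

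Several questions remain open. Is every efficiently SQ-learnable class weakly learnable under a small constant rate of Massart noise? Does a separation as strong as ours hold for a natural class, or follow from one-way functions alone? Finally, our hard instances have few distinct indices, so our lower bound is only superpolynomial. It would be interesting to know whether the gap can be exponential.

\appendix
\section*{Appendix}
Appendix~\ref{app tools} states the assumptions and the cryptographic results that we use. Appendix~\ref{app proofs} contains the proofs omitted from Section~\ref{sec gadget}.

\section{Cryptographic Assumptions and Tools}\label{app tools}

Two sequences of distributions are \emph{computationally indistinguishable} if every family of polynomial-size circuits distinguishes them with negligible advantage.

\begin{assumption}[LPN]
For uniform $s\in\F_2^d$, any polynomial number of samples $(v,v\cdot s+e)$, with $v$ uniform in $\F_2^d$ and $e\sim\Ber(d^{-1/3})$, is computationally indistinguishable from uniform.
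\end{assumption}

Since noise can be added to samples, this is implied by the same assumption at the noise rate $d^{-1/2}$ used in public-key cryptography~\cite{Ale03}.

\begin{assumption}[LWE~\cite{Reg09}]
There is a constant $\delta>0$ such that the following holds for every modulus $q\le2^{d^\delta}$. For uniform $s\in\mathbb Z_q^d$, any polynomial number of samples $(v,v\cdot s+e)$, with $v$ uniform in $\mathbb Z_q^d$ and $e$ a discrete Gaussian of width at least $2\sqrt d$, is computationally indistinguishable from uniform.
\end{assumption}

\begin{fact}\label{fact crypto}
Under LWE, the following exist, and all their algorithms run in polynomial time.
\begin{enumerate}[leftmargin=*]
\item \textbf{Pseudorandom functions}~\cite{GGM86}. Functions $F_\kappa:\{0,1\}^N\to\{0,1\}^N$ such that oracle access to $F_\kappa$, for uniform $\kappa\in\{0,1\}^N$, is computationally indistinguishable from oracle access to a random function.
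\item \textbf{Leveled homomorphic encryption}~\cite{GSW13}. A semantically secure public-key encryption scheme whose key generation takes a depth bound $L$ in unary. Given the public key, a bitwise encryption of $\kappa$, and a circuit $\Gamma$ of depth at most $L$, one can compute a ciphertext that decrypts to $\Gamma(\kappa)$. Its length per output bit is $\poly(N,L)$. By truncating the noise distribution, correctness holds for all choices of coins.
\item \textbf{Lockable obfuscation}~\cite{GKW17,WZ17}. An algorithm $\Obf(\Gamma,\alpha,\mu)$ that takes a circuit $\Gamma$ with $d$ output bits, a lock $\alpha\in\{0,1\}^d$, and a message $\mu$. With all but negligible probability its output is \emph{correct}, meaning that it is a program returning $\mu$ on every $w$ with $\Gamma(w)=\alpha$. If $\Gamma$ and $\mu$ have size polynomial in $d$, and $\alpha$ is uniform and independent of them, then the program is computationally indistinguishable from one simulated from the size parameters alone, even given $\Gamma$ and $\mu$.
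\item \textbf{NIZK proofs for NP}~\cite{PS19,FLS99}. A non-interactive proof system with a reference string, a deterministic verifier, and perfect completeness. With all but negligible probability over the reference string, no false statement of the prescribed length has an accepting proof. For any polynomially many true statements and their witnesses, the reference string and the proofs are computationally indistinguishable from ones simulated without the witnesses.
\end{enumerate}
\end{fact}

In item 4 we use the statistically sound mode of~\cite{PS19}. Soundness for all statements simultaneously follows by repetition and a union bound.

\section{Omitted Proofs from Section~\ref{sec gadget}}\label{app proofs}

\subsection{Proof of Fact~\ref{fact code}}\label{app code}

We concatenate a Reed--Solomon code with the Hadamard code. Let $q=\sqrt N$, and identify $[N]$ with $\F_q^2$. Let $Q_\sigma$ be the polynomial of degree less than $\lambda$ whose coefficients are the bits of $\sigma$. Define $G_{(\alpha,\zeta)}$ by the $\F_2$-linear map $G_{(\alpha,\zeta)}\cdot\sigma=\mathrm{Tr}(\zeta Q_\sigma(\alpha))$.

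Put $\gamma=N^{-1/10}$ and $\widehat w_\alpha(s)=\E_\zeta w(\alpha,\zeta)(-1)^{\mathrm{Tr}(\zeta s)}$. By Parseval's identity, there are $M\le4q/\gamma^2$ pairs $(\alpha,s)$ with $|\widehat w_\alpha(s)|\ge\gamma/2$. The hypothesis on $\sigma$ says that $|\E_\alpha\widehat w_\alpha(Q_\sigma(\alpha))|\ge\gamma$, so $Q_\sigma$ passes through at least $\gamma q/2$ of these pairs.

The algorithm of~\cite{GS99} lists, in polynomial time, all polynomials of degree less than $\lambda$ that pass through more than $\sqrt{\lambda M}$ of $M$ given points. It finds $Q_\sigma$, because $\gamma^4q=N^{1/10}>16\lambda$. \qed

\subsection{Proof of Lemma~\ref{lm massart}}\label{app massart}

If $b\notin V$, the token is equally likely under both values of $\omega$. Then $p_\sigma(\tau)=\eta_0$ and $g_\sigma(\tau)=0$.

If $b\in V$, let $w$ be the Hamming weight of $c_b+A_b\sigma$. The likelihood ratio of $\omega=1$ to $\omega=0$ is
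\[
\Lambda=\Big(\frac{\rho_1}{\rho_0}\Big)^w\Big(\frac{1-\rho_1}{1-\rho_0}\Big)^{B-w}.
\]
When $w=0$, the flag is $0$ and $\Lambda\le1$, so $p_\sigma(\tau)\le\eta_0$. When $w\ge1$, the flag is $1$ and
$\Lambda\ge(\rho_1/\rho_0)(1-B\rho_1)\ge\rho_1/(2\rho_0)\ge\eta_0^{-2}$.
The posterior odds of $\omega=1$ are then at least $1/\eta_0$, so $1-p_\sigma(\tau)\le\eta_0$. \qed

\subsection{Proof of Lemma~\ref{lm hiding}}\label{app hiding}

We are given samples that are either LPN samples with a secret $s\in\F_2^d$ or uniform. Draw $\sigma_L$ uniformly. Replace each sample $(v,c)$ by $((v',v),\,c+v'\cdot\sigma_L)$, where $v'$ is uniform. This maps LPN samples to LPN samples with secret $\sigma=(\sigma_L,s)$, and it maps uniform samples to uniform samples.

To produce one pair, draw $\omega\sim\Ber(\eta_0)$ and a uniform $u\in[N]^k$. Let $G_u\in\F_2^{k\times\lambda}$ have rows $G_{u_1},\dots,G_{u_k}$, so that $G_u\sigma=b$. For each $z\in V$, take $B$ fresh samples $(A'_z,c'_z)$, and add independent noise to raise their noise rate to $\rho_\omega$. Draw a uniform matrix $U_z\in\F_2^{B\times k}$, and set
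\[
A_z=A'_z+U_zG_u,\qquad c_z=c'_z+U_zz.
\]

In the LPN case, write $c'_z=A'_z\sigma+e_z$. The matrix $A_z$ is uniform and independent of $(u,\omega,U_z,e_z)$, and
\[
c_z+A_z\sigma=e_z+U_z(z+b).
\]
For $z=b$, the right-hand side has law $\Ber(\rho_\omega)^B$. For $z\ne b$, it is uniform. Given $(u,\omega)$, different values of $z$ are independent. So $(\tau,\omega)$ has exactly the law in Definition~\ref{def token}.

In the uniform case, the pairs $(A_z,c_z)$ are uniform and independent of $(\sigma_L,u,\omega)$. Hence a distinguisher for the two tuples in the lemma contradicts LPN. Here we use that $N$ is polynomial in $d$ for fixed $a$. \qed

\subsection{Proof of Lemma~\ref{lm regular}}\label{app regular}

Suppose an event holds for a token from $\Gen(\sigma)$ with probability at most $N^{-a-1}$. By $N^5$-wise independence, the probability that it holds for at least $N^5$ entries is at most
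\begin{equation}\label{eq union}
\binom{N^a}{N^5}N^{-(a+1)N^5}\le N^{-N^5}.
\end{equation}

For (R1), fix a heavy system, and suppose that $u$ has at least $K$ exceptional coordinates. For each such coordinate $i$, choose a set $J_i$ with $u_i\in H_{i,J_i,u_{J_i}}$, and join $i$ to the exceptional coordinates in $J_i$. The resulting graph has average degree at most $6$. By Tur\'an's theorem, it has an independent set $S$ of size $s=K/7=20(a+2)$. Every $J_i$ with $i\in S$ is disjoint from $S$.

There are at most $k^{4s}$ choices of such a set $S$ and sets $(J_i)_{i\in S}$. For each choice, condition on the coordinates of $u$ outside $S$. The $s$ events $u_i\in H_{i,J_i,u_{J_i}}$ are then independent, and each has probability at most $N^{-1/20}$. So a uniform $u$ has at least $K$ exceptional coordinates with probability at most $k^{4s}N^{-a-2}\le N^{-a-1}$. The number of heavy systems is at most $2^{k^4N^4}$.

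For (R2), fix $z$ and $Y$. The matrix $A_z$ is uniform and independent of $u$, so the event in (R2) has probability at most $2^{-B}=N^{-a-1}$. The number of pairs $(z,Y)$ is at most $2^{k+N^2}$.

The lemma follows from \eqref{eq union} and a union bound over all these events. \qed

\subsection{Proof of Lemma~\ref{lm stat}}\label{app stat}

\paragraph{The Algorithm}
Let $\hat p_I$ be the given distributions. For $i\in I$, write a point of $[N]^I$ as $(j,v)$, where $j$ is its $i$th coordinate and $v\in[N]^{I\setminus\{i\}}$. Put $\hat p_I(\ast,v)=\sum_j\hat p_I(j,v)$, and define
\[
H_{i,I\setminus\{i\},v}=\big\{j:\ \hat p_I(j,v)>N^{-19/20}\,\hat p_I(\ast,v)\big\}.
\]
These sets form a heavy system. Let $E_I$ be the set of points $u_I\in[N]^I$ such that $u_i\in H_{i,I\setminus\{i\},u_{I\setminus\{i\}}}$ for every $i\in I$. Partition the other points into sets $E_{I,i}$, according to the smallest $i$ for which this fails.

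For every $I$, every $i\in I$, and every $v$ with $\hat p_I(\ast,v)>0$, the algorithm applies Fact~\ref{fact code} to
\[
w_{I,i,v}(j)=\frac{\hat p_I(j,v)\,\Ind\{(j,v)\in E_{I,i}\}}{N^{-19/20}\,\hat p_I(\ast,v)}\in[0,1].
\]
It outputs the union of the lists. There are at most $4k^4N^3\le N^4$ of them.

\paragraph{Moment Bounds}
Suppose that $\sigma$ is not output. We show that $\Pr_\nu[b(u)\in V]\in[\frac1{25},\frac{24}{25}]$. Let $\chi(j)=(-1)^{G_j\cdot\sigma}$ and $\chi_I(u)=\prod_{i\in I}\chi(u_i)$. By Fact~\ref{fact code}, for all $I$, $i$, and $v$,
\[
\Big|\sum_{j:\,(j,v)\in E_{I,i}}\hat p_I(j,v)\chi(j)\Big|\le N\cdot N^{-1/10}\cdot N^{-19/20}\,\hat p_I(\ast,v)=N^{-1/20}\,\hat p_I(\ast,v).
\]
For fixed $v$, the function $\chi_I(j,v)$ equals $\chi(j)$ up to a sign. Summing over $v$ and $i$, and replacing $\hat p_I$ by the true law of $u_I$, we obtain
\[
\big|\E_\nu[\chi_I(u)\Ind\{u_I\notin E_I\}]\big|\le4N^{-1/20}+1/N\le5N^{-1/20}.
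\]

If $u_I\in E_I$, then every coordinate in $I$ is exceptional. By (R1), $u$ has at most $K-1$ exceptional coordinates, except with probability $N^5N^{-6}=1/N$ under $\nu$. Let $e_r=\sum_{|I|=r}\chi_I(u)$. For $1\le r\le4$, it follows that
\[
\big|\E_\nu e_r\big|\le(K-1)^r+k^4/N+5k^4N^{-1/20}\le K^r.
\]

Let $S=e_1=\sum_i\chi(u_i)$. Expanding the powers of $S$ gives
\[
S^2=k+2e_2,\qquad S^4=3k^2-2k+(12k-16)e_2+24e_4.
\]
Since $k\ge400K^2$, we conclude that
\[
|\E S|\le0.05\sqrt k,\qquad 0.99k\le\E S^2\le1.01k,\qquad \E S^4\le4k^2.
\]

\paragraph{Both Signs Occur}
By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge0.49\sqrt k$. Hence the positive and negative parts of $S$ each have expectation at least $0.22\sqrt k$. By the Cauchy--Schwarz inequality, each of the events $S>0$ and $S<0$ has probability at least $0.22^2/1.01>1/25$. Finally, $b(u)\in V$ if and only if $S<0$. \qed

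\subsection{Proof of Lemma~\ref{lm lin}}\label{app lin}

For each $z\in V$, the algorithm computes a basis of the linear space
\[
\mathcal S_z=\big\{(X,\psi)\in\F_2^{\lambda\times R}\times\F_2^R:\ A_zX\phi_z(u)=(\psi\cdot\phi_z(u))\,c_z\ \text{ for every input token}\big\}.
\]
It outputs the vectors $X\phi_z(u)$, over all $z$, all basis elements $(X,\psi)$, and all input tokens. There are $(\lambda+1)R\le N^2$ unknowns, so this takes time $\poly(N)$.

First, $(\sigma\widehat\sigma^\top,\widehat\sigma)\in\mathcal S_z$. Indeed, by \eqref{eq lift}, its constraint for a token reads $\Ind\{b(u)=z\}(A_z\sigma+c_z)=0$, and this holds because the token is not flagged.

Choose $z\in V$ such that at least $N^8/2^k>N^7$ input tokens have $b(u)=z$. Each of these satisfies $c_z=A_z\sigma$. For a basis element $(X,\psi)$ of $\mathcal S_z$, let $Y=X+\sigma\psi^\top$. The constraint for such a token becomes $A_zY\phi_z(u)=0$. By (R2), all but fewer than $N^5$ of these tokens have $Y\phi_z(u)=0$. The basis has at most $N^2$ elements, so some token with $b(u)=z$ satisfies
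\[
X\phi_z(u)=(\psi\cdot\phi_z(u))\,\sigma\qquad\text{for every basis element }(X,\psi).
\]
For this token, the linear functional $(X,\psi)\mapsto\psi\cdot\phi_z(u)$ equals $1$ at $(\sigma\widehat\sigma^\top,\widehat\sigma)$. It therefore equals $1$ at some basis element, and for that element $X\phi_z(u)=\sigma$. \qed

\end{document}
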